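# Identifiability and Optimal Inference for Cox Extremal Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the law of a Cox extremal process determines the laws of its spatial intensity and of its storms. For a log Gaussian intensity we construct estimators from a single realization, with unknown random storms and unobserved centres. In regular parametric covariance models they attain the parametric rate, both for the parameters and for the storm law. In the non-parametric model we find the exact minimax rate for the covariance function at every lag. It is the usual rate at non-zero lags and is strictly slower for the variance.

*Keywords:* conditionally max-stable process; identifiability; log Gaussian Cox process; minimax rate; mixed moving maxima

*2020 MSC:* Primary 60G70, 62M30; Secondary 60G55, 62G20

## 1 Introduction

Max-stable random fields describe block maxima of environmental data, whereas daily observations call for models in their domain of attraction. Dirrler, Schlather and Strokorb (2016) proposed the Cox extremal processes for this purpose. Such a process $Y$ is the pointwise maximum of random storms whose centres are placed according to a random intensity $\Psi$. The statistical task is to learn the law of $\Psi$ from $Y$. This is difficult because nearly all storms are hidden by larger ones. Multiplying $\Psi$ by a constant, for instance, merely rescales $Y$ and does not change the law of the visible centres.

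The procedure of Dirrler et al. (2016) requires a known storm law and observed centres. It also treats $Y$ as conditionally independent of the storms that produce it, and the resulting covariance estimator is supported by simulation. Dirrler and Schlather (2017) later expressed the first two moment densities of the visible centres in terms of the model, but did not invert these formulae. In related settings, Engelke et al. (2012) recover storms from exceedances of diverging thresholds, and van der Jagt et al. (2026) reconstruct generators of Poisson–Laguerre tessellations. Mastrilli (2025) gives minimax bounds for second order characteristics of fully observed point processes. To our knowledge, neither identifiability nor consistent estimation of the law of $\Psi$ from $Y$ has been established.

This article settles both questions and determines the statistical cost of the hidden storms. Section 2 shows that the model is identifiable without Gaussianity or stationarity. We then take $\Psi$ log Gaussian and observe one realization of $Y$ on a cube of volume $n$. Section 3 recovers storm centres from the path and eliminates the unknown storm law through an exact infinite system of equations. This system is a contraction above a *fixed* threshold, so no threshold bias arises.

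In Section 4 we prove that a covariance function of smoothness $\beta$ has minimax rate $n^{-\beta/(2\beta+d)}$ at non-zero lags and $n^{-\beta/(2\beta+d+\alpha)}$ at lag zero. Here $\alpha$ measures how flat the top of a storm may be. Section 5 obtains the rate $n^{-1/2}$ in parametric covariance models, with the storm law still non-parametric. All proofs are collected in Appendix A.

## 2 Model specification

**Cox extremal processes.** Let $\Psi$ be a measurable non-negative random field on $\mathbb R^d$ whose mean is bounded and not almost everywhere zero. Let $Q$ be the law of a continuous non-negative storm process $X$. The Cox extremal process is

$$Y(t)=\bigvee_i x_i^{-1}X_i(t-s_i),\qquad t\in\mathbb R^d,\tag{2.1}$$

where the storms $(s_i,x_i,X_i)$ form a Cox process directed by $d\Lambda=\Psi(s)\,ds\,dx\,Q(dX)$, $x>0$. The substitution $u=1/x$ gives the usual severities with intensity $u^{-2}du$. We call $x_i$ the *arrival time* of the storm.

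To give centres and severities a meaning, we require that $\max X=1$ and that the origin $o$ is the lexicographically first maximizer. We also assume that

$$X(t)\le \bar g(|t|)\quad\text{for a deterministic non-increasing }\bar g\le1\text{ with }\int_{\mathbb R^d}\bar g(|t|)\,dt<\infty.\tag{2.2}$$

Only finitely many storms then exceed a given positive level on a compact set. Hence $Y$ is continuous, and the maximum in (2.1) is attained wherever it is positive. For every function $a\ge0$ and every $\theta>0$,

$$\mathbb P\Big(\sup_t a(t)Y(t)\le \theta^{-1}\Big)=\mathbb E\exp\Big(-\theta\int b_a\Psi\Big),\qquad b_a(s)=\mathbb E\sup_t a(t)X(t-s).\tag{2.3}$$

### 2.1 Identifiability

**Theorem 1 (Identifiability).** *Among all models of this form, the law of $Y$ determines both $Q$ and the law of the random measure $\Psi(s)\,ds$.*

Thus the maximum determines the law of the entire Cox process, including its hidden part. The storms may have several modes, plateaus and unbounded support. The law of $\Psi$ need not be determined by its moments.

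**Remark 2.** By (2.3), an independent random factor $\zeta$ in the shape has the same effect as multiplying $\Psi$ by the constant $\mathbb E\zeta$. Theorem 1 shows that it cannot in general be moved into $\Psi$ as a *random* factor, contrary to Remark 3 of Dirrler et al. (2016).

General mixtures of max-stable laws are not identifiable. Take two shapes $f_1,f_2$ with disjoint supports and put $f_3=f_1\vee f_2$. Let $Z_{ij}=\zeta f_i\vee\zeta'f_j$, with independent unit Fréchet variables $\zeta,\zeta'$. The equal mixture of $Z_{12}$ and $Z_{33}$ has the same law as that of $Z_{13}$ and $Z_{23}$. Indeed, $\mathbb P(\sup aZ_{ij}\le1)=e^{-z_i-z_j}$, where $z_i=\sup af_i$ and $z_3=z_1\vee z_2$.

### 2.2 Assumptions for inference

**The intensity process.** From now on $\Psi=\lambda\exp(W-C(o)/2)$, where $W$ is a centred stationary Gaussian field with continuous covariance function $C$. Fix $M\ge1$ and let $\mathcal P$ consist of all $\vartheta=(\lambda,C)$ with

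$$M^{-1}\le\lambda\le M,\qquad C(o)\le M,\qquad \int|C|\le M.$$

We write $\rho_\vartheta(h)=\mathbb E[\Psi(o)\Psi(h)]=\lambda^2e^{C(h)}$.

**The storm profiles.** Fix $R>0$, $\alpha\in(0,2]$ and $\gamma>2d/\alpha$. Let $\mathcal Q$ consist of all laws of continuous storms with

$$X(o)=1,\qquad 0\le X(t)\le g_R(t):=(1+|t/R|^\alpha)^{-\gamma}.$$

No monotonicity or symmetry is required. The Gaussian shape used by Dirrler et al. (2016) is covered by $\alpha=2$ and $R^2\ge2\gamma$. We abbreviate

$$g=g_{2R},\qquad \omega=\sqrt g,\qquad \kappa=1-g.$$

**The observation.** We observe $Y$ on $D=[-3L,3L]^d$, whose volume $n$ is large, and put $D_j=[-jL,jL]^d$. The true parameters are $\vartheta_0=(\lambda_0,C_0)\in\mathcal P$ and $Q\in\mathcal Q$, and $\rho_0=\rho_{\vartheta_0}$. We write $\operatorname{rms}(Z)=(\mathbb EZ^2)^{1/2}$.

The estimators use a fixed threshold $1/\tau\ge1$. Constants $c$ do not depend on $n$, $\tau$, the parameters $\vartheta,\vartheta_0$, or $Q$. Constants $c_\tau$ may depend on $\tau$.

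## 3 Recovery of storm centres and storm profiles

**Peaks.** Put $X^0=X$ and $Y^0=Y$, and define the morphological dilations (cf. Serra, 1982)

$$X^1(t)=\sup_r X(r)g_R(t-r),\qquad Y^1(t)=\sup_rY(r)g_R(t-r).$$

Then $X^1\le g$ and $Y^1=\bigvee_i x_i^{-1}X_i^1(\cdot-s_i)$. We call $s$ a *peak* if

$$Y(s)>Y(r)g_R(s-r)\quad\text{for all }r\ne s.$$

**Lemma 3 (Peaks are centres).** *Almost surely, the peaks are exactly the centres $s_i$ for which $x_j>x_iX_j^1(s_i-s_j)$ for all $j\ne i$. At such a centre, $Y(s_i)=1/x_i$.*

**Probes and patterns.** A *probe* is a triple $(t,x,\iota)\in\mathbb R^d\times(0,\infty)\times\{0,1\}$, with site $t$ and weight $x$. A storm $(s,x',X)$ *hits* it if $x'\le xX^\iota(t-s)$. Thus no storm hits the probe if and only if $xY^\iota(t)<1$. For a finite list $F=(t_j,x_j,\iota_j)_j$ of probes, put $|F|=\sum_jx_j$.

A *pattern* $\pi$ is a finite list of probes with $x_jg(t_j)\ge1$ for all $j$. Define

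$$q(\pi)=Q\big(x_jX^{\iota_j}(t_j)<1\text{ for all }j\big),\qquad m(\pi)=1+|\pi|.$$

The function $q$ contains all finite-dimensional distributions of $X$, since a constraint with $x_jg(t_j)<1$ holds automatically.

Let $F/(s,x)$ be the pattern formed by those probes $(t_j-s,x_j/x,\iota_j)$ that satisfy $x_jg(t_j-s)\ge x$. Call a measurable function $p$ on patterns *admissible* if $0\le p\le1$ and $p(\emptyset)=1$. For such $p$, set

$$b_F^p(s)=\int_0^\infty\big(1-p(F/(s,x))\big)\,dx\ \le\ \sum_jx_jg(t_j-s).\tag{3.1}$$

Given $\Psi$, the number of storms that hit some probe of $F$ is Poisson with mean $\int b_F^q\Psi$.

**Masking probabilities.** For a set $A$ of one or two sites, let

$$v_\vartheta(A,b)=\mathbb E_\vartheta\exp\Big(-\int b(s)\,e^{\sum_{a\in A}C(s-a)}\Psi(s)\,ds\Big).$$

This is a void probability under the Palm distribution of a log Gaussian Cox process; see Coeurjolly et al. (2017) and Dirrler and Schlather (2017). We need two averages of it.

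- Let $\pi_x$ consist of $(o,x,1)$ and the probes $(t_j,xx_j,\iota_j)$, so that $|\pi_x|=xm(\pi)$. Let $U_\vartheta(\pi;p)$ be the average of $v_\vartheta(\{o\},b^p_{\pi_x})$ over $0<x\le\tau/m(\pi)$.
- For $h\neq o$, let $F_{h,x,x'}$ consist of $(o,x,1)$ and $(h,x',1)$. Let $V_\vartheta(h;p)$ be the average of $v_\vartheta(\{o,h\},b^p_{F_{h,x,x'}})$ over
$$T_h=\{(x,x'):0<g(h)x<x'\le x\le\tau\}.$$
This triangle has area $\tau^2\kappa(h)/2$.

**Counting statistics.** For a pattern with all $|t_j|\le L$, define

$$\widehat S(\pi)=\frac{m(\pi)}{\tau|D_1|}\,\#\Big\{\text{peaks }s\in D_1:\ Y(s)\ge \frac{m(\pi)}\tau,\ \ x_jY^{\iota_j}(s+t_j)<Y(s)\text{ for all }j\Big\}.$$

For other patterns put $\widehat S(\pi)=0$. For bounded $\phi$ supported in $\{|h|\le L\}$, define

$$\widehat N[\phi]=\frac{2}{\tau^2|D_1|}\sum_{\substack{s\ne s'\text{ peaks}\\ s\in D_1}}\phi(s'-s)\,\mathbf 1\big\{(1/Y(s),1/Y(s'))\in T_{s'-s}\big\}.$$

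**Lemma 4 (Moments and edge effects).** *Put $S(\pi)=\lambda_0q(\pi)U_{\vartheta_0}(\pi;q)$ and $V_0=V_{\vartheta_0}(\cdot\,;q)$.*

1. *For every pattern, $\operatorname{rms}(\widehat S(\pi)-S(\pi))\le c_\tau\sqrt{m(\pi)/n}$.*
2. *We have*
$$\mathbb E\widehat N[\phi]=\int\phi\kappa\rho_0V_0,\qquad \operatorname{Var}\widehat N[\phi]\le\frac{c_\tau}n\Big(\int\phi^2\kappa+\Big(\int|\phi|\kappa\Big)^2\Big).$$
3. *With probability at least $1-c/n$, none of these statistics changes when $r$ is restricted to $D$ in the definitions of peaks and of $Y^1$.*

The estimators in Sections 4 and 5 are computed with this restriction, so they use only $Y|_D$. They are bounded. By part 3, ignoring the restriction changes their root mean square error by $O(n^{-1/2})$, and we ignore it in the analysis.

**Elimination of the storm law.** The formula for $S(\pi)$ expresses $q(\pi)$ through an observable mean and the values of $q$ at other patterns. For a working parameter $\vartheta=(\lambda,C)$, we therefore seek an admissible solution of

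$$\widehat q_\vartheta(\pi)=\min\Big\{1,\frac{\widehat S(\pi)}{\lambda U_\vartheta(\pi;\widehat q_\vartheta)}\Big\},\qquad\pi\ne\emptyset.\tag{3.2}$$

Patterns of length $k$ involve patterns of length up to $k+1$, much as in the Kirkwood–Salsburg equations (Ruelle, 1969). Put $\widehat U_\vartheta=U_\vartheta(\emptyset;\widehat q_\vartheta)$ and $\widehat V_\vartheta=V_\vartheta(\cdot\,;\widehat q_\vartheta)$. We measure the error of the working parameter by

$$\Delta_\vartheta(h)=\int|C-C_0|(t)\,\omega(t-h)\,dt,\qquad\delta_\vartheta=|\lambda-\lambda_0|+\Delta_\vartheta(o).$$

**Proposition 5 (Stability).** *For all sufficiently small $\tau$, the functions $U_\vartheta$ and $V_\vartheta$ take values in $[1-c\tau,1]\subset[1/2,1]$. Equation (3.2) has a unique admissible solution, to which its iteration converges geometrically.*

*Moreover, there are non-negative random variables $\eta_0,\eta(\pi),\eta(h)$ that do not depend on $\vartheta$ and have root mean square at most $c_\tau n^{-1/2}$, such that simultaneously for all $\vartheta\in\mathcal P$,*

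$$|\widehat q_\vartheta(\pi)-q(\pi)|\le\sqrt{m(\pi)}\,\big(\eta(\pi)+c\delta_\vartheta\big),\tag{3.3}$$

$$|\widehat S(\emptyset)-\lambda\widehat U_\vartheta-(\lambda_0-\lambda)|\le\eta_0+c\tau\delta_\vartheta,\tag{3.4}$$

$$|\widehat V_\vartheta(h)-V_0(h)|\le\eta(h)+c\tau\big(\delta_\vartheta+\Delta_\vartheta(h)\big).\tag{3.5}$$

The factor $\tau$ in (3.4) and (3.5) is what makes estimation possible: only a small fraction of the error in $\vartheta$ is passed on to the masking correction.

## 4 Non-parametric inference on the covariance function

Fix $\beta>0$. Let $\mathcal P_\beta\subset\mathcal P$ be the set of parameters for which $C$ has Hölder norm of order $\beta$ at most $M$.

**Local polynomial estimator.** For a bandwidth $\varepsilon\le1$, a lag $|h|\le L-1$ and a monomial $\psi$, put

$$\psi_h(t)=\varepsilon^{-d}\psi((t-h)/\varepsilon)\,\mathbf 1\{|t-h|\le\varepsilon\}.$$

Let $P$ be the polynomial of degree less than $\beta$ that solves

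$$\int\psi_h(t)\,P\Big(\frac{t-h}\varepsilon\Big)\kappa(t)\widehat V_\vartheta(t)\,dt=\widehat N[\psi_h]\quad\text{for all monomials }\psi\text{ of degree less than }\beta.\tag{4.1}$$

Set $\widehat\rho_{\vartheta,\varepsilon}(h)=P(o)$.

**Choice of the working parameter.** With $\varepsilon_1=n^{-1/(2\beta+d)}$, let $\widehat\vartheta$ minimize

$$\Gamma(\vartheta)=|\widehat S(\emptyset)-\lambda\widehat U_\vartheta|+\int_{|h|\le L-1}|\rho_\vartheta(h)-\widehat\rho_{\vartheta,\varepsilon_1}(h)|\,\omega(h)\,dh$$

over $\mathcal P_\beta$. Here and below, a minimizer means the first member of a fixed dense sequence whose contrast is within $1/n$ of the infimum along that sequence. Density refers to $\mathbb R\times L^1(\omega)$.

Write $\widehat\lambda$ for the first component of $\widehat\vartheta$. Let $\widehat C(h)$ be the logarithm of $\widehat\rho_{\widehat\vartheta,\varepsilon}(h)/\widehat\lambda^2$, after truncating this ratio to $[e^{-M},e^M]$. We use $\varepsilon=\varepsilon_1$ if $h\ne o$, and $\varepsilon=\varepsilon_0:=n^{-1/(2\beta+d+\alpha)}$ if $h=o$.

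**Theorem 6 (Minimax rates).** *Assume $\alpha\le d$, which is automatic for $d\ge2$. For each fixed $h\in\mathbb R^d$, as $n\to\infty$,*

$$\inf_{\widetilde C}\ \sup_{\vartheta_0\in\mathcal P_\beta,\ Q\in\mathcal Q}\operatorname{rms}\big(\widetilde C-C_0(h)\big)\ \asymp\ \begin{cases}n^{-\beta/(2\beta+d)},&h\ne o,\\[2pt] n^{-\beta/(2\beta+d+\alpha)},&h=o,\end{cases}$$

*where the infimum runs over all estimators based on $Y|_D$. The estimator $\widehat C(h)$ attains these rates for every sufficiently small fixed $\tau$. The lower bounds already hold for $\lambda_0=1$ and one fixed, known storm law.*

Dirrler et al. (2016) compare their estimators with a benchmark that observes the Cox process with intensity $\Psi$ directly. For that experiment, the calculation behind Lemma 4, with all probes removed, gives a kernel estimator with rate $n^{-\beta/(2\beta+d)}$ at every lag. Theorem 6 matches this rate away from the origin. For the variance $C_0(o)$, no estimator based on $Y$ can match it uniformly over $\mathcal Q$.

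## 5 Parametric estimation of the covariance function

**Regular models.** Let $\theta\mapsto\vartheta(\theta)=(\lambda_\theta,C_\theta)\in\mathcal P$ be injective on a compact Euclidean set $\Theta$. We call the model *regular* if $\theta\mapsto(\lambda_\theta,\rho_\theta)$ extends to a $C^1$ map from a neighbourhood of $\Theta$ into $\mathbb R\times L^1(\omega)$, with injective derivative on $\Theta$. Subscripts $\theta$ stand for $\vartheta(\theta)$.

The Whittle–Matérn family is regular when intensity, variance, scale and smoothness range over a compact subset of $(0,\infty)^4$. After a smooth change of parameters, its spectral density is $A(a+|z|^2)^{-\nu-d/2}$. This depends smoothly on $(A,a,\nu)$ in $L^1(dz)$. Its logarithmic derivatives are non-zero multiples of $1$, $(a+|z|^2)^{-1}$ and $\log(a+|z|^2)$, which are linearly independent.

**Minimum contrast method.** In a regular model there are finitely many bounded, compactly supported functions $\phi_l$ such that

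$$|\lambda_\theta-\lambda_{\theta'}|+\sum_l\Big|\int\phi_l\kappa(\rho_\theta-\rho_{\theta'})\Big|\ge c^{-1}|\theta-\theta'|,\qquad\theta,\theta'\in\Theta;\tag{5.1}$$

see Appendix A.2.4. In the spirit of Møller et al. (1998), let $\widehat\theta$ minimize

$$\Gamma(\theta)=|\widehat S(\emptyset)-\lambda_\theta\widehat U_\theta|+\sum_l\Big|\widehat N[\phi_l]-\int\phi_l\kappa\rho_\theta\widehat V_\theta\Big|.$$

**Theorem 7 (Parametric rate with unknown storms).** *Consider a regular model, with any $d\ge1$ and $\alpha\in(0,2]$. For every sufficiently small fixed $\tau$, uniformly in $\theta_0\in\Theta$, $Q\in\mathcal Q$ and patterns $\pi$,*

$$\operatorname{rms}\big(|\widehat\theta-\theta_0|\big)\le c_\tau n^{-1/2},\qquad\operatorname{rms}\big(\widehat q_{\widehat\theta}(\pi)-q(\pi)\big)\le c_\tau\sqrt{m(\pi)/n}.$$

In particular, each probability $Q(X(t_1)<y_1,\dots,X(t_k)<y_k)$ with $y_j>0$ is estimated at rate $n^{-1/2}$. The case $C=0$ gives this conclusion for ordinary mixed moving maxima processes.

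## 6 Discussion

Inference for Cox extremal processes needs neither a known storm law, nor observed centres, nor an independence approximation. A known envelope for the storms is enough. The loss at lag zero has a geometric explanation: two storms at a small distance $r$ may both show their tops only if their severities agree to relative order $r^\alpha$.

Our results assume that $Y$ is observed on a continuum, and the threshold depends on the prior bounds in Section 2.2. We have not studied efficiency, limit distributions or the numerical solution of (3.2). The rate at lag zero is a worst case over $\mathcal Q$, so a particular known shape may permit a faster one.

## A Appendix

### A.1 Preliminaries

**Gaussian fields.** For non-negative functionals $G$, the Cameron–Martin formula gives

$$\mathbb E[\Psi(s)G(\Psi)]=\lambda\,\mathbb EG\big(e^{C(\cdot-s)}\Psi\big).\tag{A.1}$$

Let $W,W'$ be centred Gaussian vectors with covariance matrices $\Sigma,\Sigma'$ and variances at most $M$. For smooth $G,G'$ with derivatives of at most exponential growth, the covariance identity in Houdré and Pérez-Abreu (1995) yields

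$$|\operatorname{Cov}(G(W),G'(W))|\le\sum_{i,j}|\Sigma_{ij}|\operatorname{rms}(\partial_iG(W))\operatorname{rms}(\partial_jG'(W)).\tag{A.2}$$

For $a_i\ge0$, the interpolation formula of Kahane (1985) yields

$$\Big|\mathbb E\exp\Big(-\sum_i a_ie^{W_i-\Sigma_{ii}/2}\Big)-\mathbb E\exp\Big(-\sum_i a_ie^{W'_i-\Sigma'_{ii}/2}\Big)\Big|\le\frac{e^M}2\sum_{i,j}a_ia_j|\Sigma_{ij}-\Sigma'_{ij}|.\tag{A.3}$$

We apply both bounds to integrals $\int b\Psi$ with $0\le b\in L^1$. This is justified by discretization, since $C$ is uniformly continuous and $\Psi$ is uniformly continuous in every $L^p(\mathbb P)$.

**Point processes.** We use the multivariate Mecke equation conditionally on $\Psi$ (Last and Penrose, 2017, Theorem 4.4).

Consider also a marked point process in time $x$ that is almost surely finite under two laws $\mathbb P_0$ and $\mathbb P_1$. Suppose that its intensity kernels are $\nu_x$ and $\ell_x\nu_x$, respectively. The likelihood formula of Jacod (1975) and the inequality $\ell\log\ell-\ell+1\le(\ell-1)^2$ give

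$$\operatorname{KL}(\mathbb P_1,\mathbb P_0)\le\mathbb E_1\int_0^\infty\!\!\int(\ell_x-1)^2\,d\nu_x\,dx.\tag{A.4}$$

The bound remains valid if $\ell_x$ is computed in a larger filtration while $\nu_x$ depends only on the past of the process. Indeed, the internal density is then a conditional expectation of $\ell_x$, and Jensen's inequality applies.

**Weights.** Since $\omega(t)\asymp(1+|t|)^{-\alpha\gamma/2}$ and $\alpha\gamma/2>d$, the function $\omega$ is integrable and

$$\omega*\omega\le c\omega,\qquad\min\{\omega(s),\omega(t)\}\le c\,\omega(s-t),\qquad\omega(t)\le c/n\ \text{ for }|t|\ge L-1.\tag{A.5}$$

In particular, $\Delta_\vartheta(h+t)\le c\Delta_\vartheta(h)/\omega(t)$. Also $\kappa(t)\asymp\min(1,|t|)^\alpha$.

### A.2 Proofs

#### A.2.1 Proofs for Section 2

**Proof of Theorem 1.** Consider two models with the same law of $Y$. We may use a common envelope $\bar g$. Write $\xi(ds)=\Psi(s)\,ds$ for the random measure of the first model and $\xi'$ for that of the second.

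*Step 1: the storm law.* For finitely supported $a$, differentiation of (2.3) at $\theta=0$ determines $\int b_a\,d\mathbb E\xi$. This equals $\mu\{f:\max af>1\}$, where $\mu$ is the image of $\mathbb E\xi(ds)\,dx\,Q(dX)$ under $(s,x,X)\mapsto x^{-1}X(\cdot-s)$.

By inclusion–exclusion, $\mu$ is determined on the sets $\{f:f(t_j)>y_j\text{ for }j\le k\}$ with $y_j>0$. These sets have finite measure and form a generating $\pi$-system on the non-zero non-negative continuous functions. Countably many of them cover that space, so $\mu$ is determined. Our normalization makes the above map a Borel injection. Hence $\mathbb E\xi\otimes Q$ is determined, and the two models have the same $Q$.

*Step 2: a perturbation that distant storms do not feel.* Let $K$ be a large closed ball and let $\varphi\ge0$ be continuous on $K$. For small $\varepsilon\ge0$, put

$$a_\varepsilon(t)=\begin{cases}1-\varepsilon\varphi(t),&t\in K,\\ \bar g(\operatorname{dist}(t,K)),&t\notin K,\end{cases}\qquad Z_s=\sup_{t\notin K}a_0(t)X(t-s).$$

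Write $b_\varepsilon=b_{a_\varepsilon}$. We have $b_0(s)\le\bar g(\operatorname{dist}(s,K)/2)$, so $\xi(b_0)<\infty$ almost surely. Also $b_0=1$ on $K$.

If $s\notin K$, then $Z_s\ge a_0(s)\ge\max_{t\in K}X(t-s)$. Therefore $b_\varepsilon=b_0$ outside $K$.

Now let $s\in K$, and let $A_0$ be the set of maximizers of $X$. If $Z_s=1$, then $\sup_t a_\varepsilon(t)X(t-s)=1$ for all small $\varepsilon$. If $Z_s<1$, then $s+A_0\subset K$, because a point $t\notin K$ with $X(t-s)=1$ would satisfy $a_0(t)\ge\bar g(|t-s|)=1$. In this case the rule for differentiating a maximum (Danskin, 1967) gives

$$\sup_ta_\varepsilon(t)X(t-s)=1-\varepsilon\min_{t\in A_0}\varphi(s+t)+o(\varepsilon).$$

Set $w(s)=\mathbf 1_K(s)Q(Z_s<1)$. It follows that $b_\varepsilon=b_0-wf_\varepsilon$, where $0\le f_\varepsilon\le\varepsilon\max\varphi$. On $\{w>0\}$,

$$f_\varepsilon(s)/\varepsilon\longrightarrow \mathcal T_0\varphi(s):=\mathbb E\Big[\min_{t\in A_0}\varphi(s+t)\ \Big|\ Z_s<1\Big].$$

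For $j=1,\dots,d$, let $A_j$ be the subset of $A_{j-1}$ on which the $j$th coordinate is minimal. Define $\mathcal T_j$ with $A_j$ in place of $A_0$. Since $A_d=\{o\}$, we have $\mathcal T_d\varphi=\varphi$.

Let $\varphi_j$ be the $j$th coordinate function plus a constant that makes it non-negative on $K$. The same differentiation rule gives, boundedly and pointwise,

$$\varepsilon^{-1}\big(\mathcal T_{j-1}(\varphi_j+\varepsilon\varphi)-\mathcal T_{j-1}\varphi_j\big)\longrightarrow \mathcal T_j\varphi.\tag{A.6}$$

*Step 3: tilted moments.* Fix $\theta>0$ and define symmetric measures on $\{w>0\}^k$ by

$$\mu_k=\frac1{k!}\mathbb E\big[e^{-\theta\xi(b_0)}(\theta w\xi)^{\otimes k}\big],\qquad k\ge0.$$

Their masses sum to at most one, because $w\le b_0$. Define $\mu_k'$ from $\xi'$ in the same way. By (2.3), the power series

$$P(f)=\sum_{k\ge0}(\mu_k-\mu_k')(f^{\otimes k})$$

vanishes at every $f_\varepsilon$.

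Suppose that some coefficient measure is non-zero, and let $P_0$ be the non-zero homogeneous term of lowest degree $k$. Divide $P(f_\varepsilon)=0$ by $\varepsilon^k$ and let $\varepsilon\downarrow0$. This gives $P_0(\mathcal T_0\varphi)=0$ for all continuous $\varphi\ge0$.

The polynomial $f\mapsto P_0(\mathcal T_0\varphi_1+f)$ has the same top coefficient as $P_0$, and so is non-zero. By (A.6), its lowest non-zero term $P_1$ vanishes at every $\mathcal T_1\varphi$. After $d$ such steps we obtain a non-zero symmetric finite signed measure that annihilates all tensor powers of non-negative continuous functions on $K$. Polarization and the Stone–Weierstrass theorem rule this out. Hence $\mu_k=\mu_k'$ for all $k$.

*Step 4: removal of the tilt.* For $0\le f\le1$, the function

$$z\mapsto\mathbb E\exp\big(-\theta\xi(b_0)+z\theta\xi(wf)\big)$$

is analytic on $\operatorname{Re}z<1$. By Step 3 it is the same in both models. Take $z=-r/\theta$ with $r>0$, and let $\theta\downarrow0$. Then $w\xi$ and $w\xi'$ have the same Laplace functional.

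Finally, choose $r_0$ with $\bar g(r_0)<1$. We have $w=1$ at all points of $K$ at distance at least $r_0$ from its boundary. Letting $K$ increase to $\mathbb R^d$ completes the proof. ∎

#### A.2.2 Proofs for Section 3

**Proof of Lemma 3.** The centres are almost surely distinct. Let $s$ be a peak, and let storm $i$ attain $Y(s)$. If $s_i\ne s$, then $Y(s)\le Y(s_i)g_R(s-s_i)$, a contradiction. So $s=s_i$ and $Y(s)=1/x_i$.

For $j\ne i$, the function $r\mapsto X_j(r-s_j)g_R(s-r)$ has a maximizer other than $s$, because its value at $s_j$ is at least its value at $s$. The peak inequality at this maximizer gives $x_j^{-1}X_j^1(s-s_j)<x_i^{-1}$.

Conversely, assume these inequalities. Then $Y(s_i)=1/x_i$. Let $r\ne s_i$ with $Y(r)>0$. If a storm $j\ne i$ attains $Y(r)$, the peak inequality follows from the assumption. If storm $i$ does, it follows from $g_R(s_i-r)<1$. ∎

**Proof of Lemma 4.** If some $|t_j|>L$, then $m(\pi)\ge1/g(t_j)\ge n/c$, and part 1 is trivial. We exclude this case. We may also assume $\phi\ge0$.

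*Means.* By Lemma 3, both statistics have the form

$$T=\sum_{\mathbf z}f(\mathbf z)\,\mathbf 1\{\text{no storm outside }\mathbf z\text{ hits }F_{\mathbf z}\},\qquad f\ge0.$$

Here $\mathbf z$ is a single storm or an ordered pair of distinct storms, and $F_{\mathbf z}$ is a translate of $\pi_x$ or of $F_{h,x,x'}$. For $\widehat S(\pi)$, the function $f$ includes the indicator that $x_jX^{\iota_j}(t_j)<1$ for all $j$. For $\widehat N$ there is no such factor, since two storms with $(x,x')\in T_h$ cannot hit each other's probes.

Integrals over storms below refer to $ds\,dx\,Q(dX)$. The Mecke equation gives $\mathbb ET=\int f(\mathbf z)\,\mathbb EG_{\mathbf z}$, where

$$G_{\mathbf z}=\Psi_{\mathbf z}\exp\Big(-\int b^q_{F_{\mathbf z}}\Psi\Big)$$

and $\Psi_{\mathbf z}$ is the product of $\Psi$ over the centres of $\mathbf z$. Formula (A.1) now gives the means $S(\pi)$ and $\int\phi\kappa\rho_0V_0$.

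*Disjoint tuples.* Expand $\mathbb ET^2$ and consider disjoint tuples $\mathbf z,\mathbf z'$. Let $H,H'$ be the sets of storms that hit $F_{\mathbf z}$ and $F_{\mathbf z'}$. We obtain an upper bound by dropping the requirement that the two tuples avoid each other's probes. Moreover,

$$e^{-\Lambda(H\cup H')}-e^{-\Lambda(H)-\Lambda(H')}\le\Lambda(H\cap H')\le\sum_{j,l}\sqrt{x_jx_l'}\int\omega(s-t_j)\,\omega(s-t_l')\,\Psi(s)\,ds,$$

where the sum runs over the probes of the two lists. All moments of $\Psi$ are bounded. So the contribution of disjoint tuples exceeds $(\mathbb ET)^2$ by at most

$$\iint f(\mathbf z)f(\mathbf z')\Big(|\operatorname{Cov}(G_{\mathbf z},G_{\mathbf z'})|+c\sum_{j,l}\sqrt{x_jx_l'}\,\omega(t_j-t_l')\Big).\tag{A.7}$$

By (A.2), the covariance is at most $c\iint|C_0(t-t')|\,\mu_{\mathbf z}(dt)\mu_{\mathbf z'}(dt')$. Here $\mu_{\mathbf z}$ is $b^q_{F_{\mathbf z}}(t)\,dt$ plus unit masses at the centres of $\mathbf z$, and its total mass is at most $c$.

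The function $f(\mathbf z')$ is invariant under translations that keep the first centre in $D_1$. Integrate over this translation first, and use the integrability of $C_0$ and $\omega$. This bounds (A.7) by

$$\frac cn\Big(\int f\Big)^2\Big(1+\sup_{\mathbf z}\Big(\sum_j\sqrt{x_j}\Big)^2\Big).$$

The squared sum is at most $4\tau$ for pairs. For $\pi_x$ it is at most $xm(\pi)^2\le\tau m(\pi)$, since pattern weights are at least one. Finally, $\int f\le1$ for $\widehat S$, and $\int f=\int\phi\kappa$ for $\widehat N$.

*Overlapping tuples.* Tuples consisting of the same storms contribute at most $c\int f^2$. This is at most $c_\tau m(\pi)/n$ for $\widehat S$, and at most $c_\tau n^{-1}\int\phi^2\kappa$ for $\widehat N$.

All horizontal and vertical sections of $T_h$ have length at most $\tau\kappa(h)$. Thus the integral of $f$ over either storm of a pair is at most $c_\tau n^{-1}\int\phi\kappa$. Pairs sharing exactly one storm therefore contribute at most $c_\tau n^{-1}(\int\phi\kappa)^2$. This proves parts 1 and 2.

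*Edge effects.* The statistics involve only sites in $D_2$ and levels of at least $1/\tau$. They are unchanged if $\sup aY<1/\tau$, where $a(r)=\mathbf 1\{r\notin D\}\,g_R(\operatorname{dist}(r,D_2))$. We have

$$b_a(s)\le\min\{g_R(L),\ g_R(\operatorname{dist}(s,D_2)/2)\}.$$

By (2.3), the exceptional probability is at most $c\int b_a\le cL^{d-\alpha\gamma}\le c/n$. ∎

**Proof of Proposition 5.** *Step 1: an integral operator.* For a function $r\ge0$ on patterns, put

$$I_F(r)=\iint r(F/(s,x))\,\mathbf 1\{F/(s,x)\ne\emptyset\}\,dx\,ds,\qquad\mathcal Kr(\pi)=\frac{m(\pi)}\tau\int_0^{\tau/m(\pi)}I_{\pi_x}(r)\,dx.$$

If $F/(s,x)\ne\emptyset$, then $x\le x_jg(t_j-s)$ for some $j$, and $m(F/(s,x))\le2|F|/x$. Integration gives

$$I_F(1)\le c|F|,\qquad I_F(\sqrt m)\le c\sqrt{|F|}\sum_j\sqrt{x_j}.$$

Pattern weights are at least one, so $I_{\pi_x}(\sqrt m)\le cx\,m(\pi)^{3/2}$. Hence

$$\mathcal K1\le c\tau,\qquad\mathcal K\sqrt m\le c\tau\sqrt m.\tag{A.8}$$

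*Step 2: continuity of void probabilities.* Let $|F|\le2$, and let $A$ consist of one or two sites of $F$. By (3.1), $1-c|F|\le v_\vartheta(A,b_F^p)\le1$. This proves the asserted range of $U_\vartheta$ and $V_\vartheta$. For admissible $p,p'$, we claim that

$$|v_\vartheta(A,b_F^p)-v_{\vartheta_0}(A,b_F^{p'})|\le cI_F(|p-p'|)+c|F|\Big(|\lambda-\lambda_0|+\max_{i,j}\Delta_\vartheta(t_i-t_j)\Big).\tag{A.9}$$

To see this, write the exponent in $v_\vartheta$ as $-\int\tilde b\,e^{W-C(o)/2}$, where $\tilde b=\lambda b_F^p\exp(\sum_{a\in A}C(\cdot-a))$. Changing $\tilde b$ changes the expectation by at most the $L^1$ distance. By (3.1) and $g\le\omega$, this distance is bounded by the right side of (A.9). By (A.3) and (A.5), changing the Gaussian field then costs at most

$$c\sum_{i,j}x_ix_j\iint|C-C_0|(s-t)\,g(s-t_i)\,g(t-t_j)\,ds\,dt\le c|F|^2\max_{i,j}\Delta_\vartheta(t_i-t_j).$$

This proves (A.9), which holds for any two elements $\vartheta,\vartheta_0$ of $\mathcal P$.

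*Step 3: the fixed point.* The function $(S,y)\mapsto\min(1,S/y)$ is $2M$-Lipschitz in each variable on $[0,\infty)\times[1/(2M),\infty)$. Apply (A.9) with equal parameters, and then (A.8). The right side of (3.2) is thus $c\tau$-Lipschitz in the supremum norm. For small $\tau$, Banach's theorem gives existence, uniqueness and geometric convergence. The solution is measurable as a limit of iterates.

*Step 4: error bounds.* The true $q$ solves (3.2) with $(S,\vartheta_0)$ in place of $(\widehat S,\vartheta)$. Every site $t$ of $\pi_x$ satisfies $\omega(t)\ge m(\pi)^{-1/2}$. By (A.5), the maximum in (A.9) is therefore at most $c\sqrt{m(\pi)}\,\delta_\vartheta$ when $F=\pi_x$. Consequently $r=|\widehat q_\vartheta-q|$ satisfies

$$r\le c_1\big(|\widehat S-S|+\sqrt m\,\delta_\vartheta+\mathcal Kr\big),$$

with $c_1$ independent of $\tau$.

Choose $\tau$ so that $c_1\mathcal K1\le1/2$ and $c_1\mathcal K\sqrt m\le\sqrt m/2$. Since $r\le1$, iteration gives

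$$r\le r_*+2c_1\sqrt m\,\delta_\vartheta,\qquad r_*:=c_1\sum_{k\ge0}(c_1\mathcal K)^k|\widehat S-S|.$$

The function $r_*$ does not depend on $\vartheta$. The operator $\mathcal K$ is deterministic and positive, so Lemma 4 and Minkowski's inequality give $\operatorname{rms}(r_*)\le c_\tau\sqrt{m/n}$. This proves (3.3).

If $F$ has at most two probes, each of weight at most $\tau$, then $I_F(\sqrt m)\le c\tau$. Hence

$$I_F(r)\le I_F(r_*)+c\tau\delta_\vartheta,\qquad\operatorname{rms}(I_F(r_*))\le c_\tau n^{-1/2}.$$

Inserting this in (A.9) and averaging over $T_h$ proves (3.5). With $U_0=U_{\vartheta_0}(\emptyset;q)$, the same argument bounds $|\widehat U_\vartheta-U_0|$ by an expression of the form $\eta_0+c\tau\delta_\vartheta$. Then (3.4) follows from Lemma 4 and

$$\widehat S(\emptyset)-\lambda\widehat U_\vartheta-(\lambda_0-\lambda)=(\widehat S(\emptyset)-S(\emptyset))+(\lambda_0-\lambda)(U_0-1)+\lambda(U_0-\widehat U_\vartheta).\qquad∎$$

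#### A.2.3 Proofs for Section 4

We use the following observation twice. Suppose that $\ell\ge0$ has infimum zero along the dense sequence, and that $|\Gamma-\ell|\le\zeta+\ell/2$ on the parameter set. Then $\Gamma(\widehat\vartheta)\le\zeta+1/n$, and so

$$\ell(\widehat\vartheta)\le4\zeta+2/n.\tag{A.10}$$

**Proof of Theorem 6, upper bound.** Put $\kappa_\varepsilon(h)=\min(1,|h|+\varepsilon)^\alpha$. On the ball of radius $\varepsilon$ about $h$ we have $\kappa\le c\kappa_\varepsilon(h)$. On a sub-ball of radius $\varepsilon/4$ we have $\kappa\ge\kappa_\varepsilon(h)/c$. Since $\widehat V_\vartheta\ge1/2$, the Gram matrix of (4.1) has smallest eigenvalue at least $\kappa_\varepsilon(h)/c$.

Let $P_0$ be the rescaled Taylor polynomial of $\rho_0$ at $h$. Then $P-P_0$ solves (4.1) with right side

$$\widehat N[\psi_h]-\mathbb E\widehat N[\psi_h]+\int\psi_h(t)\kappa(t)\Big(\rho_0(t)V_0(t)-P_0\Big(\frac{t-h}\varepsilon\Big)\widehat V_\vartheta(t)\Big)dt.$$

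The last bracket is at most $c\varepsilon^\beta+c|\widehat V_\vartheta-V_0|(t)$ in absolute value. Lemma 4 and (3.5) therefore give

$$|\widehat\rho_{\vartheta,\varepsilon}(h)-\rho_0(h)|\le\zeta_\varepsilon(h)+c\tau\big(\delta_\vartheta+\Delta_\vartheta(h)\big),\tag{A.11}$$

where $\zeta_\varepsilon(h)$ does not depend on $\vartheta$. Uniformly in $h$,

$$\operatorname{rms}(\zeta_\varepsilon(h))\le c_\tau\Big(\varepsilon^\beta+\big(n\varepsilon^d\kappa_\varepsilon(h)\big)^{-1/2}\Big).$$

Define $\ell(\vartheta)=|\lambda-\lambda_0|+\int_{|h|\le L-1}|\rho_\vartheta-\rho_0|\,\omega$. By (A.5) and the bounds defining $\mathcal P$,

$$\delta_\vartheta\le c\ell(\vartheta)+c/n,\qquad\int\Delta_\vartheta\,\omega\le c\delta_\vartheta.$$

Together with (3.4) and (A.11), this yields

$$|\Gamma(\vartheta)-\ell(\vartheta)|\le\eta_0+\int_{|h|\le L-1}\zeta_{\varepsilon_1}\omega+\frac cn+c\tau\ell(\vartheta).$$

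The function $\min(1,|h|)^{-\alpha/2}\omega(h)$ is integrable, because $\alpha<2d$. So the first three terms on the right have root mean square at most $c_\tau\varepsilon_1^\beta$. For small $\tau$, (A.10) gives $\operatorname{rms}(\delta_{\widehat\vartheta})\le c_\tau\varepsilon_1^\beta$.

Now fix $h$ and apply (A.11) at $\widehat\vartheta$, using $\Delta_{\widehat\vartheta}(h)\le c\delta_{\widehat\vartheta}/\omega(h)$. The root mean square error is $O(\varepsilon_1^\beta)$ for $h\ne o$, and $O(\varepsilon_0^\beta)$ for $h=o$. Division by $\widehat\lambda^2$, truncation and the logarithm preserve these rates. ∎

**Proof of Theorem 6, lower bound.** We compare a Poisson process with a weakly perturbed Cox process, as Mastrilli (2025) does for fully observed point processes. The additional task is to quantify the information lost by masking. We construct storms whose centres are known only roughly once their tops are covered. Constants may now depend on $h$.

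*Step 1: the storm law.* Let $J_0$ be a unit cube whose centre $y$ is uniform on $[-1/2,1/2]^d$. Let $J_0\supset J_1\supset\cdots$ be its dyadic subcubes containing $o$, with sides $r_k=2^{-k}$. Let $J_k^+$ be the closed $2r_k$-neighbourhood of $J_k$. Define

$$X(t)=c_0\,g_R(t-y)\ \vee\ \sup_{k\ge0}\,g_R\big((\sqrt d+2)r_k\big)\min\Big\{1,\Big(2-\frac{\operatorname{dist}(t,J_k)}{r_k}\Big)_+\Big\}.$$

For small $c_0>0$, this function is continuous and satisfies

$$\max\{g_R(t)/c,\ 1-c|t|^\alpha\}\le X(t)\le g_R(t).\tag{A.12}$$

For the second lower bound, choose $k$ with $r_{k+1}<|t|\le r_k$. Thus the law $Q$ of $X$ belongs to $\mathcal Q$.

For a storm centred at $s$, we use $y$ and $J_k$ for the translated objects. Under $ds\,Q(dX)$, the point $y$ has Lebesgue intensity. Given $J_0,\dots,J_k$, the centre $s$ is uniform on $J_k$.

*Step 2: the hypotheses.* Take $\lambda_0=1$, and let the covariance vanish under $\mathbb P_0$. Choose a smooth covariance function $\phi$ supported in the unit ball, with $\phi(o)=1$ and $\int\phi=0$. The normalized autocorrelation of a smooth function with small support and integral zero will do.

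Let $\varepsilon$ be a power of $1/2$, comparable to $\varepsilon_0$ if $h=o$ and to $\varepsilon_1$ otherwise. Put $\phi_\varepsilon=\mu\varepsilon^\beta\phi(\cdot/\varepsilon)$. Under $\mathbb P_1$, use the covariance

$$C=\begin{cases}\phi_\varepsilon,&h=o,\\ 2\phi_\varepsilon+\phi_\varepsilon(\cdot-h)+\phi_\varepsilon(\cdot+h),&h\ne o.\end{cases}$$

Its Fourier transform is non-negative. For a small fixed $\mu>0$ and large $n$, we have $(1,C)\in\mathcal P_\beta$ and $C(h)=\mu\varepsilon^\beta$. The function $u=e^C-1$ satisfies

$$\|u\|_\infty\to0,\qquad\|u\|_1\le c\varepsilon^{\beta+d},\qquad\|u\|_2^2+\Big|\int u\Big|\le c\varepsilon^{2\beta+d}.\tag{A.13}$$

*Step 3: a record that determines the observation.* We first retain only storms with $y\in2D$. Under both hypotheses this changes $Y|_D$ with probability $o(1)$. Indeed, the probability that another storm reaches level $1/n$ in $D$ is at most $cnL^{d-\alpha\gamma}=o(1)$.

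On the other hand, cover $D$ by $O(n)$ unit cubes. For fixed $c'>0$, such a cube $B$ contains no centre with arrival time below $c'n$ with probability

$$\mathbb E\exp\Big(-c'n\int_B\Psi\Big)\le cn^{-2}\,\mathbb E\Big(\int_B\Psi\Big)^{-2}\le cn^{-2}.$$

The last step is Jensen's inequality. With $c'$ small, (A.12) shows that the retained storms exceed $1/n$ throughout $D$ with probability $1-O(1/n)$.

The retained centres have intensity $\chi(s)\Psi(s)\,ds\,dx$, for a deterministic $0\le\chi\le1$. Let $Y_x$ be the maximum of the retained storms arriving before time $x$. Set $k_*=0$ if $h\ne o$, and define $k_*$ by $r_{k_*}=\varepsilon$ if $h=o$. Call a cube $J_k$ *exposed* at time $x$ if $\min_{J_k^+}Y_x<1/x$. A storm arriving at time $x$ is treated as follows.

- If $Y_x\ge g_R(\cdot-s')/x$ for every $s'\in J_0$, discard it.
- Otherwise, if $J_0,\dots,J_{k_*}$ are all exposed, record the whole storm and its cubes.
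- In the remaining case, record $x$ and the cubes up to and including the first one that is not exposed.

Every unrecorded part of a storm lies below $Y_x$. By induction, the record before time $x$ determines $Y_x$. The record is almost surely finite, because by (A.12) the first storm causes all sufficiently late storms to be discarded. It remains to bound the Kullback–Leibler divergence between the two laws of the record.

*Step 4: the conditional intensity.* Work under $\mathbb P_1$. Let $\mathcal G_x$ be the full history of retained storms before time $x$, with centres $s_i$. The conditional law of $\Psi$ has density proportional to $\prod_i\Psi(s_i)\exp(-x\int\chi\Psi)$ with respect to its unconditional law. By (A.1),

$$\psi_x(s):=\mathbb E[\Psi(s)\mid\mathcal G_x]=\prod_i(1+u(s-s_i))\ \mathbb E\Big[\exp\Big(-x\int u(s-\cdot)\chi\Psi\Big)\,\Big|\,\mathcal G_x\Big].$$

Write $\psi_x-1=H+H'$, where $H(s)=\sum_iu(s-s_i)$. Termwise expansion gives $|H'(s)|\le\mathbb E[\mathcal R\mid\mathcal G_x]$, where

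$$\mathcal R=e^a\prod_i(1+|u(s-s_i)|)-1-\sum_i|u(s-s_i)|,\qquad a=x\int|u(s-\cdot)|\chi\Psi.$$

The variable $\mathcal R$ is non-negative and increases when storms are added. Put $b=x\int u(s-\cdot)^2\chi\Psi\le a$. The Poisson generating functional gives

$$\mathbb E[\mathcal R^2\mid\Psi]=(e^{2a}-1-a)^2+e^{4a}(e^b-1-b)+b(e^{2a}-1)^2\le9a^2e^{5a}.\tag{A.14}$$

For the record, the density $\ell_x$ in (A.4) is the average of $\psi_x$ over the last recorded cube. If the whole storm is recorded, it is $\psi_x(s)$.

For $k\le k_*$, let $u_k(r)$ be the average of $u(\cdot-r)$ over $J_k$, and let $u_{k_*+1}(r)=u(s-r)$. Put $H_k=\sum_iu_k(s_i)$. Let $O$ indicate that the storm is not discarded. Put $O_0=1$, and for $k\ge1$ let $O_k$ indicate that $J_{k-1}$ is exposed. Applying Jensen's inequality to the averages of $H'$, we obtain

$$\operatorname{KL}\le2\int_{\{y\in2D\}}\int_0^\infty\mathbb E\Big[O\Big(\mathcal R^2+\sum_{k=0}^{k_*+1}O_kH_k^2\Big)\Big]\,dx\ ds\,Q(dX).\tag{A.15}$$

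*Step 5: estimation of the divergence.* Fix $s$ and its cubes. Let $B$ be the ball of radius $|h|+3\sqrt d$ about $s$, and put $Z=\int_B\chi\Psi$. Since $\int_B\chi\ge1$, Jensen's inequality bounds every negative moment of $Z$ uniformly.

By (A.12), there is $c_2\in(0,1)$ such that $O=1$ forces the absence of retained storms in $B\times(0,c_2x)$. Given $\Psi$, this void event has probability $e^{-c_2xZ}$. Conditioning on it simply deletes the Poisson points in that region.

We have $a\le x\|u\|_\infty Z$. For large $n$, (A.14) and the inequalities of Hölder and Minkowski therefore give

$$\int_0^\infty\mathbb E[O\mathcal R^2]\,dx\le c\,\mathbb E\Big[Z^{-3}\Big(\int|u(s-\cdot)|\Psi\Big)^2\Big]\le c\|u\|_1^2.$$

The second moment formula for Poisson sums gives, in the same way,

$$\int_0^\infty\mathbb E[OH_k^2]\,dx\le\int_0^\infty\mathbb E\Big[e^{-c_2xZ}\Big(x\int u_k^2\Psi+x^2\Big(\int|u_k|\Psi\Big)^2\Big)\Big]dx\le c\big(\|u_k\|_2^2+\|u\|_1^2\big).$$

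If $h\ne o$, there are only two values of $k$, and $\|u_k\|_2\le\|u\|_2$. Hence $\operatorname{KL}\le cn\varepsilon^{2\beta+d}\le c$.

Now let $h=o$. For $k\ge1$, the function $u_k$ is supported in $J_{k-1}^+$. By (A.12), $O_k=1$ forces the absence of storms centred in that set before time $(1-cr_k^\alpha)_+x$. Condition on this void event as well. The remaining centres in the support of $u_k$ then have intensity at most $cr_k^\alpha x\Psi$. Therefore

$$\int_0^\infty\mathbb E[OO_kH_k^2]\,dx\le cr_k^\alpha\big(\|u_k\|_2^2+\|u\|_1^2\big),\qquad0\le k\le k_*+1.$$

For $k\le k_*$ we have $|u_k|\le r_k^{-d}\|u\|_1$. Outside the $\varepsilon$-neighbourhood of $\partial J_k$, we have $u_k=r_k^{-d}\mathbf 1_{J_k}\int u$. By (A.13),

$$\|u_k\|_2^2\le cr_k^{-d}\varepsilon^{4\beta+2d}+cr_k^{-d-1}\varepsilon^{2\beta+2d+1}.$$

Since $\alpha\le d$, the sum of $r_k^\alpha\|u_k\|_2^2$ over $k\le k_*$ is at most

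$$c(k_*+1)\varepsilon^{4\beta+d+\alpha}+c\varepsilon^{2\beta+d+\alpha}\le c\varepsilon^{2\beta+d+\alpha}.$$

The term $k=k_*+1$ and the terms in $\|u\|_1^2$ obey the same bound. So (A.15) gives $\operatorname{KL}\le cn\varepsilon^{2\beta+d+\alpha}\le c$.

In both cases, the total variation distance between the two laws of $Y|_D$ is at most $1-e^{-c}/2+o(1)$ (Tsybakov, 2009, Lemma 2.6). The two values of the covariance at $h$ differ by $\mu\varepsilon^\beta$. Under one of the hypotheses, any estimator thus errs by at least $\mu\varepsilon^\beta/2$ with probability bounded away from zero. ∎

#### A.2.4 Proofs for Section 5

**Proof of (5.1).** Consider the secants $(\lambda_\theta-\lambda_{\theta'},\rho_\theta-\rho_{\theta'})/|\theta-\theta'|$ in $\mathbb R\times L^1(\omega)$. Every sequence of them has a subsequence that converges either to a secant or to a derivative in a unit direction. So their closure is compact and does not contain zero.

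Since $\kappa>0$ almost everywhere, each point $(l,f)$ of the closure satisfies $|l|+|\int\phi\kappa f|>0$ for some bounded, compactly supported $\phi$. This condition is open, and a finite subcover gives (5.1). ∎

**Proof of Theorem 7.** Let $\ell(\theta)$ be the left side of (5.1) with $\theta'=\theta_0$. The secants are bounded, so $\delta_\theta\le c|\theta-\theta_0|$. On the supports of the $\phi_l$ we also have $\Delta_\theta\le c\delta_\theta$. Decompose

$$\rho_\theta\widehat V_\theta-\rho_0V_0=(\rho_\theta-\rho_0)+(\rho_\theta-\rho_0)(V_0-1)+\rho_\theta(\widehat V_\theta-V_0).$$

Lemma 4, Proposition 5 and (5.1) then give

$$|\Gamma(\theta)-\ell(\theta)|\le\zeta+c\tau\ell(\theta),$$

where $\zeta$ does not depend on $\theta$ and $\operatorname{rms}(\zeta)\le c_\tau n^{-1/2}$. For small $\tau$, (A.10) and (5.1) prove the bound for $\widehat\theta$. The bound for $\widehat q_{\widehat\theta}$ follows from (3.3), which holds simultaneously for all parameters. ∎
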